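# A FOURTH-ROOT ITERATION BOUND FOR INTERIOR-POINT METHODS IN CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\frac12x^TQx+c^Tx+\frac\lambda2\|x\|^2$ under bound constraints, where $Q\succeq0$, $\lambda>0$, and bounds $Q_{ii}\le q_i$ are known. Let $\tau=\sum_iq_i/\lambda\ge1$. We give a deterministic primal-dual interior-point method that reaches accuracy $\varepsilon$ with $\tau^{1/4}$ Newton systems, up to logarithmic factors in the data and in $1/\varepsilon$. For $\tau\le n$ we prove that the exponent $1/4$ is optimal among deterministic methods that know the $q_i$ and otherwise access $Q$ only through Newton systems and matrix-vector products. In this model, Hessians whose diagonal entries are at most twice the smallest eigenvalue require $\tilde\Theta(n^{1/4})$ systems, whereas the classical bound is $\tilde O(\sqrt n)$. For general convex quadratic programs with known bounds on an optimal primal-dual pair, we obtain approximately feasible, approximately optimal points with $\tilde O(\varepsilon^{-1/2})$ systems. For the hinge loss this improves the known exponent $2/3$ to $1/2$.

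*AMS Mathematics Subject Classification:* 90C51, 90C20, 90C60

*Key words and phrases:* Convex quadratic programming, interior-point method, primal-dual, acceleration, iteration complexity, lower bound

## 1. Introduction

We are concerned with the convex quadratic program (QP)

$$\text{(P)}\qquad\min_x\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\}$$

and its Wolfe dual

$$\text{(D)}\qquad\max_{w,y,z}\{b^Ty-\tfrac12w^TQw:\ A^Ty+z-Qw=c,\ z\ge0\},$$

where $Q$ is positive semidefinite of order $n$. Short-step interior-point methods (IPMs) solve this pair in $O(\sqrt n\log\frac n\varepsilon)$ iterations [12]. Liu, Sun and de Sampaio [10] carried the large-update directions of Peng, Roos and Terlaky [16] over to QP, aiming at the bounds known for linear programming. The obstacle they identify is that the primal and dual displacements are no longer orthogonal. One only has

$$\Delta x^T\Delta z=\Delta x^TQ\Delta x\ge0.\tag{1}$$

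We show that the term in (1) can be used to go below $\sqrt n$. The usual methods keep the variable $w$ of (D) equal to $x$. We let $w$ trail behind $x$ and give $x$ momentum. Then (1) becomes an energy balance (Lemma 8). It controls the duality gap, and it shows that the displacements are, on average, short enough for recentering to be cheap.

Our basic problem has bound constraints and Hessian $Q+\lambda I$. Suppose that $Q_{ii}\le q_i$ with known $q_i$, and put $\tau=\sum_iq_i/\lambda\ge1$. The two main results are the following.

- The problem can be solved to high accuracy with $\tilde O(\tau^{1/4})$ Newton systems and $O(n)$ further scalar operations per system (Theorem 1).
- For $\tau\le n$, every deterministic method that is given the $q_i$, and otherwise sees $Q$ only through Newton systems and products, needs $\Omega(\tau^{1/4})$ of them (Theorem 2). Its directions, step sizes and side computations are unrestricted.

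Up to logarithms, the upper bound is below $\sqrt n$ whenever $\tau\ll n^2$. Regularization extends it to (P), with polynomial dependence on $1/\varepsilon$ (Corollary 2).

The closest earlier bounds known to us are of cube-root type. Liu et al. [9] minimize unconstrained quadratics with about $\tau^{1/3}$ gradients, and Ouyang [15] obtains the rate $O(1/T^3)$ on the $\ell_1$ ball. For the average hinge loss with unit data and a solution of norm $R$, smoothing needs $O(R/\varepsilon)$ gradients [14]. With linear system solves the exponent was lowered to $4/5$ in [3], and the ball-oracle method of Carmon et al. [4] gives $2/3$, which is optimal for that oracle. Corollary 3 gives $1/2$. Among IPMs, Vladu [17] obtains $\tilde O(n^{1/3})$ iterations when the Hessian is an M-matrix. Lee and Sidford [8] use weighted barriers to replace $n$ by the rank in linear programming.

Several of our tools are borrowed. The averaging and extrapolation come from accelerated proximal and primal-dual methods [5, 7]. Their purpose here, keeping consecutive iterates close, is related to Hessian-driven damping [1] and to the use of Halpern iteration in [6]. The recentering uses the Hessian stability of [2] and follows a regularization path as in [11]. The lower bound is a resisting-oracle argument in the tradition of [13].

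Section 2 describes the problem and the new step, and Section 3 collects auxiliary lemmas. Section 4 bounds the cost of a step by its length, and Section 5 bounds the average length. The algorithm and its complexity appear in Section 6, the lower bound in Section 7, and closing remarks in Section 8.

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_Q^2=x^TQx$, and $e$ for the all-one vector. Products, quotients and square roots of vectors are componentwise. The indicator vector of a set $S$ is $e_S$, and $P_V$ is the orthogonal projection onto a subspace $V$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

## 2. Statement of the problem

We work with

$$\text{(B)}\qquad F^*=\min_x\Big\{F(x):=\tfrac12x^TQx+c^Tx+\tfrac\lambda2\|x\|^2:\ 0\le x\le u\Big\}$$

under the following conditions.

- **Convexity.** $Q$ is symmetric positive semidefinite and $\lambda>0$.
- **Diagonal bounds.** Numbers $q_i>0$ with $Q_{ii}\le q_i$ are known, and $\tau:=\sum_iq_i/\lambda\ge1$.
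- **Finite box.** $0<u_i<\infty$ for all $i$. Corollary 1 treats the orthant.

By a *Newton system* we mean the computation of $(Q+D)^{-1}r$ for one positive diagonal matrix $D$ and one vector $r$. A product $Qr$ is also counted as one system. Arithmetic is exact, and solving a scalar cubic equation counts as a scalar operation.

Put

$$G=\begin{pmatrix}I\\-I\end{pmatrix},\qquad s=\begin{pmatrix}x\\u-x\end{pmatrix},\qquad\omega=\begin{pmatrix}q\\q\end{pmatrix},\qquad\nu=e^T\omega=2\lambda\tau.$$

The weighted central path is defined by $s,z>0$, $G^Tz=Qx+c+\lambda x$ and $sz=\mu\omega$. As usual, closeness to the last equation is measured by

$$v=\sqrt{\frac{sz}{\mu\omega}}.$$

Throughout we fix

$$\eta=\tfrac12\tau^{-1/4},\qquad\gamma=\lambda/\eta.$$

A quadruple $(x,z,w,p)$ is called *$\mu$-admissible* if

$$s>0,\quad z>0,\quad G^Tz=Qw+c+\lambda p,\quad(1-\eta)e\le v\le e.\tag{2}$$

Its *energy* is

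$$E=\tfrac12\|x-w\|_Q^2+\tfrac\lambda2\|x-p\|^2.$$

An *inertial step* replaces $\mu$ by $\mu_+=(1-\eta)\mu$ and moves to a $\mu_+$-admissible quadruple with

$$w_+=(1-\eta)w+\eta x_+,\qquad p_+=x+\Delta x/\eta,\tag{3}$$

where $\Delta x=x_+-x$. Under (3), the linear equation in (2) for the new point reads

$$G^Tz_+=\gamma x_++\eta Q\Delta x-t^0,\qquad t^0:=(\gamma-\lambda)x-c-Q\big((1-\eta)w+\eta x\big).\tag{4}$$

So a step amounts to approximate centering for a QP with Hessian $\gamma I+\eta Q$. We measure its length by

$$\sigma=\frac{\eta\|\Delta x\|_Q}{\beta},\qquad\beta:=\sqrt{\gamma\mu_+}.\tag{5}$$

## 3. Technical results

**Lemma 1.** *For positive numbers $s,z,s_+,z_+$,*

$$(s_+-s)(z_+-z)\le\big(\sqrt{s_+z_+}-\sqrt{sz}\big)^2.$$

*Proof.* This is the inequality $s_+z+sz_+\ge2\sqrt{s_+z_+sz}$. □

For $t\in\mathbb R$, let $X_i(t)$ be the unique $\xi\in(0,u_i)$ with

$$\gamma\xi-\frac{\mu_+q_i}{\xi}+\frac{\mu_+q_i}{u_i-\xi}=t.\tag{6}$$

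For a vector $t$, we define $X(t)$ and $X'(t)$ componentwise.

**Lemma 2.** *One has*

$$0<X_i'\le\frac1\gamma,\qquad|(\log X_i')'|\le\frac1{\beta\sqrt{q_i}},\qquad\frac{X_i'}{\min\{X_i,u_i-X_i\}}\le\frac1{2\beta\sqrt{q_i}}.$$

*Proof.* Let $\vartheta(\xi)$ be the left-hand side of (6). Put $a=\mu_+q_i$ and $k=a(\xi^{-2}+(u_i-\xi)^{-2})$. Then $\vartheta'=\gamma+k$ and $X_i'=1/\vartheta'$, which gives the first claim. Moreover,

$$|\vartheta''|\le\frac{2k^{3/2}}{\sqrt a},\qquad\frac1{\min\{\xi,u_i-\xi\}}\le\sqrt{\frac ka},\qquad\frac{\sqrt k}{\gamma+k}\le\frac1{2\sqrt\gamma}.$$

The other claims follow, since $(\log X_i')'=-\vartheta''/\vartheta'^2$ and $\gamma a=\beta^2q_i$. □

**Lemma 3.** *Let $(x,z,w,p)$ be $\mu$-admissible, and put*

$$\mathcal L(x')=-\tfrac12\|w\|_Q^2+(Qw+c)^Tx'+\tfrac\lambda2\|x'\|^2.$$

*Then $F(x')\ge\mathcal L(x')\ge F(x)-\nu\mu-E$ whenever $0\le x'\le u$.*

*Proof.* First, $F(x')-\mathcal L(x')=\frac12\|x'-w\|_Q^2\ge0$. The function $\mathcal L(x')-\frac\lambda2\|x'-p\|^2$ is affine. Its gradient is $G^Tz$ and its value at $x$ is $F(x)-E$. If $s'$ is the slack vector of $x'$, it follows that

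$$\mathcal L(x')\ge F(x)-E+z^T(s'-s).$$

Finally, $z^Ts'\ge0$ and $z^Ts\le\nu\mu$. □

The next lemma is used only in Section 7.

**Lemma 4.** *Let $V\subseteq\mathbb R^n$ be a subspace and $I$ an index set with $|I|\ge2k$. For $S\subset I$ with $|S|=k$, put*

$$\psi_S=\frac{e_S}{\sqrt k}-\frac{\sqrt k}{|I|}e_I.$$

*There are two disjoint such sets $S,S'$ with $\|P_V\psi_S\|+\|P_V\psi_{S'}\|\le\sqrt{4\dim V/|I|}$.*

*Proof.* Let $N=|I|$, and choose a disjoint pair $(S,S')$ uniformly at random. On the coordinates in $I$, the expectation of $\psi_S\psi_S^T$ is $\frac{N-k}{N(N-1)}$ times the projection orthogonal to $e_I$. It vanishes elsewhere, so its norm is at most $1/N$. Hence $\|P_V\psi_S\|^2+\|P_V\psi_{S'}\|^2$ has expectation at most $2\dim V/N$. Take a pair that does not exceed this value and apply the Cauchy–Schwarz inequality. □

## 4. Bounds for the cost of recentering

We show that an inertial step can be computed with $\tilde O(1+\sigma)$ Newton systems. Let $B=Q^{1/2}$. The $i$th row of $B$ has norm $\sqrt{Q_{ii}}$, so

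$$|(B\zeta)_i|\le\sqrt{q_i}\,\|\zeta\|\qquad(\zeta\in\mathbb R^n).\tag{7}$$

Define

$$t(\zeta)=t^0-\beta B\zeta,\qquad\Phi(\zeta)=\frac\eta\beta B\big(x-X(t(\zeta))\big),\qquad H(\zeta)=\eta\operatorname{diag}X'(t(\zeta)).$$

By Lemma 2 and $\|Q\|\le\operatorname{tr}Q\le\lambda\tau$,

$$0\preceq\Phi'(\zeta)=BH(\zeta)B\preceq\tau I.\tag{8}$$

Thus $\Phi$ is the gradient of a convex function. For each $\kappa\ge1$, the equation $\kappa\zeta+\Phi(\zeta)=0$ has a unique solution $\zeta(\kappa)$. Put $\rho=\|\zeta(1)\|$.

**Lemma 5.** *For $\kappa\ge\kappa'\ge1$,*

$$\|\zeta(\kappa)-\zeta(\kappa')\|\le\rho\log\frac\kappa{\kappa'},\qquad\|\zeta(\kappa)\|\le\frac{2\tau\rho}\kappa.$$

*Proof.* Differentiation gives $d\zeta/d\kappa=-(\kappa I+\Phi')^{-1}\zeta$. Hence $\|\zeta(\kappa)\|$ is nonincreasing and $\|d\zeta/d\kappa\|\le\rho/\kappa$. This proves the first bound. Monotonicity of $\Phi$ gives $\kappa\|\zeta(\kappa)\|\le\|\Phi(0)\|$. By (8),

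$$\|\Phi(0)\|\le\|\Phi(\zeta(1))\|+\tau\rho=(1+\tau)\rho\le2\tau\rho.\qquad\square$$

**Lemma 6.** *Given $\bar\zeta$ and $\kappa\ge1$, a procedure of $O(\log2\tau)$ iterations returns a point $\zeta$ such that*

$$\|\bar\zeta-\zeta(\kappa)\|\le\tfrac12\quad\Longrightarrow\quad\|\zeta-\zeta(\kappa)\|\le\frac\eta{2\tau}.$$

*Proof.* Let $\tilde X_i$ agree with $X_i$ on the interval $|t-t_i(\bar\zeta)|\le\frac12\beta\sqrt{q_i}$, and continue it along its tangents outside this interval. Let $\tilde\Phi$ be defined like $\Phi$, with $\tilde X$ in place of $X$. Put $W=\kappa I+BH(\bar\zeta)B$. Starting at $\bar\zeta$, iterate

$$\zeta\leftarrow\zeta-\tfrac12W^{-1}\big(\kappa\zeta+\tilde\Phi(\zeta)\big).\tag{9}$$

By Lemma 2, $\tilde X_i'$ is everywhere within a factor $\exp(1/2)<2$ of $X_i'(t_i(\bar\zeta))$. Therefore

$$\tfrac12W\preceq\kappa I+\tilde\Phi'\preceq2W,$$

and (9) is a contraction with factor $3/4$ in the norm $\|\cdot\|_W$.

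If $\|\bar\zeta-\zeta(\kappa)\|\le\frac12$, then (7) shows that $\tilde\Phi=\Phi$ at $\zeta(\kappa)$. So $\zeta(\kappa)$ is the fixed point of (9). The condition number of $W$ is at most $2\tau$. After $j$ iterations the Euclidean error is thus at most $\frac12\sqrt{2\tau}(3/4)^j$, and it suffices to take $j=\lceil\log_{4/3}(\tau\sqrt{2\tau}/\eta)\rceil$. □

An approximation of $\zeta(1)$ yields an inertial step after one full Newton step.

**Lemma 7.** *Suppose that*

$$\|\zeta+\Phi(\zeta)\|\le\eta.\tag{10}$$

*Let $t=t(\zeta)$, let $\bar x=X(t)$ have slack vector $\bar s$, and let $\bar z=\mu_+\omega/\bar s$. Put*

$$d_\zeta=-(I+\Phi'(\zeta))^{-1}(\zeta+\Phi(\zeta)),\qquad d_t=-\beta Bd_\zeta,\qquad d_x=X'(t)d_t,$$

$$x_+=\bar x+d_x,\qquad z_+=\bar z\Big(e-\frac{Gd_x}{\bar s}\Big).$$

*Together with (3), this is an inertial step, and $\rho\le\sigma+1$.*

*Proof.* We have $\|d_\zeta\|\le\eta$. By (7) and Lemma 2, $\|Gd_x/\bar s\|_\infty\le\eta/2$. Hence $s_+,z_+>0$ and

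$$v_+^2=e-(Gd_x/\bar s)^2,$$

so $(1-\eta)e\le v_+\le e$.

The definitions of $d_\zeta$ and $\Phi$ give

$$\zeta+d_\zeta=-\Phi(\zeta)-BH(\zeta)Bd_\zeta=\frac\eta\beta B(\bar x-x+d_x)=\frac\eta\beta B\Delta x.\tag{11}$$

Equation (6) says that $G^T\bar z=\gamma\bar x-t$, and its linearization says that $G^T(z_+-\bar z)=\gamma d_x-d_t$. Adding these and using (11),

$$G^Tz_+=\gamma x_+-t^0+\beta B(\zeta+d_\zeta)=\gamma x_+-t^0+\eta Q\Delta x.$$

This is (4).

Finally, (10) and the monotonicity of $\Phi$ give $\|\zeta-\zeta(1)\|\le\eta$. By (11), $\|\zeta+d_\zeta\|=\sigma$. Thus $\rho\le\sigma+2\eta\le\sigma+1$. □

**Proposition 1.** *From any $\mu$-admissible quadruple one can compute an inertial step with*

$$O\big((1+\sigma)\log(2\tau(1+\sigma))\log2\tau\big)$$

*Newton systems, where $\sigma$ is the length of the computed step. Each system is accompanied by $O(n)$ scalar operations.*

*Proof.* For $\Gamma=1,2,4,\dots$ make the following trial. Put

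$$J=\lceil4\Gamma\log(4\tau\Gamma)\rceil,\qquad\kappa_j=\exp\big(j/(4\Gamma)\big).$$

Start from $\zeta=0$ and apply Lemma 6 successively with $\kappa_J,\kappa_{J-1},\dots,\kappa_0=1$. If the result satisfies (10), stop and apply Lemma 7.

Suppose that $\Gamma\ge\rho$. Lemma 5 gives

$$\|\zeta(\kappa_J)\|\le\tfrac12,\qquad\|\zeta(\kappa_j)-\zeta(\kappa_{j-1})\|\le\tfrac14.$$

Since $\eta/(2\tau)\le\frac14$, the hypothesis of Lemma 6 holds at every call. The result is within $\eta/(2\tau)$ of $\zeta(1)$, and so it satisfies (10) by (8). The trials therefore stop with $\Gamma\le2\max\{1,\rho\}\le2(1+\sigma)$. Summing their iteration counts gives the stated bound.

The matrix $B$ is never formed. Every iterate is stored as a vector $\tilde\zeta$ with $\zeta=B\tilde\zeta$, and the values of $\Phi$ and $\tilde\Phi$ are stored in the same way. Then $B\zeta=Q\tilde\zeta$, $\|\zeta\|=\|\tilde\zeta\|_Q$, and

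$$(\kappa I+BHB)^{-1}Br=B(Q+\kappa H^{-1})^{-1}H^{-1}r.\tag{12}$$

Thus each iteration (9), each test (10) and the final step use $O(1)$ Newton systems and $O(n)$ scalar operations. □

## 5. Effect of an inertial step on the energy

The following identity takes the place of (1).

**Lemma 8.** *Every inertial step satisfies*

$$\Delta s^T\Delta z=\eta\left(\frac{E_+}{(1-\eta)^2}-E+\frac12\|\Delta x\|_Q^2+\frac\lambda2\|\Delta p\|^2\right).$$

*Proof.* By (2),

$$\Delta s^T\Delta z=\Delta x^TG^T\Delta z=\Delta x^TQ\Delta w+\lambda\Delta x^T\Delta p.$$

From (3) we have $\Delta w=\eta(x_+-w)$ and $\Delta x=\eta(p_+-x)$. Therefore

$$\Delta x^TQ\Delta w=\frac\eta2\Big(\|x_+-w\|_Q^2-\|x-w\|_Q^2+\|\Delta x\|_Q^2\Big),$$

$$\Delta x^T\Delta p=\frac\eta2\Big(\|p_+-x\|^2-\|p-x\|^2+\|\Delta p\|^2\Big).$$

Also by (3), $x_+-w_+=(1-\eta)(x_+-w)$ and $p_+-x_+=(1-\eta)(p_+-x)$. Substitution gives the identity. □

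**Lemma 9.** *Let $\phi=E/(\nu\mu)$ and $\phi_+=E_+/(\nu\mu_+)$. Then*

$$\frac{\phi_+}{1-\eta}+2\eta\sigma^2\le\phi+4\eta.\tag{13}$$

*Proof.* All components of $v$ and of $\sqrt{1-\eta}\,v_+$ lie in $[1-2\eta,1]$. Lemma 1 gives

$$\Delta s^T\Delta z\le\mu\sum_j\omega_j\big(\sqrt{1-\eta}\,(v_+)_j-v_j\big)^2\le4\eta^2\nu\mu.$$

Insert this in Lemma 8, drop the term in $\Delta p$, and divide by $\eta\nu\mu$:

$$\frac{\phi_+}{1-\eta}+\frac{\|\Delta x\|_Q^2}{2\nu\mu}\le\phi+4\eta.$$

By (5), $\nu=2\lambda\tau$ and $16\eta^4\tau=1$,

$$\frac{\|\Delta x\|_Q^2}{2\nu\mu}=\frac{(1-\eta)\sigma^2}{4\eta^3\tau}=4\eta(1-\eta)\sigma^2\ge2\eta\sigma^2.\qquad\square$$

The last display is where the fourth root enters. With $\eta$ of order $\tau^{-1/4}$, inequality (13) keeps $\sigma^2$ bounded on average.

## 6. Algorithm and complexity analysis

**Inertial primal-dual algorithm**

```
Input:
  problem (B), the bounds q, an accuracy ε > 0.
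begin
  η := τ^(-1/4)/2;  μ := ‖u‖²;
  solve the n scalar equations
      c_i + λx_i = μq_i/x_i − μq_i/(u_i − x_i),   0 < x_i < u_i;
  z := μω/s;  w := 0;  p := x;
  while 5νμ > ε do
  begin
    compute an inertial step by Proposition 1;
    (x, z, w, p) := (x₊, z₊, w₊, p₊);
    μ := (1 − η)μ;
  end
end
```

**Theorem 1.** *Under the conditions of Section 2, the algorithm returns a feasible $x$ with $F(x)-F^*\le\varepsilon$ after*

$$O\left(\tau^{1/4}\log^2(2\tau)\,\log\Big(2+\frac{\lambda\tau\|u\|^2}\varepsilon\Big)\right)$$

*Newton systems, each accompanied by $O(n)$ scalar operations.*

*Proof.* The initial quadruple is admissible, with $v=e$. Its energy satisfies

$$E_0=\tfrac12\|x\|_Q^2\le\tfrac12\lambda\tau\|u\|^2=\tfrac14\nu\mu_0,$$

so $\phi_0\le\frac14$. If $\phi\le4$, then (13) gives $\phi_+\le4(1-\eta^2)\le4$. Hence $\phi\le4$ throughout. At termination $\nu\mu+E\le5\nu\mu\le\varepsilon$, and Lemma 3 gives the claimed accuracy.

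The number of steps is

$$N=O\big(\eta^{-1}\log(2+\lambda\tau\|u\|^2/\varepsilon)\big).$$

Summing (13) over these steps yields

$$\sum_{k<N}\sigma_k^2\le\frac1{8\eta}+2N.$$

Consequently $\sum_{k<N}(1+\sigma_k)=O(N+\eta^{-1})$. A single instance of (13) gives $\sigma_k^2\le2/\eta+2$, so $\log(1+\sigma_k)=O(\log2\tau)$. The bound now follows from Proposition 1. □

**Corollary 1.** *Consider (B) with the constraints $x\ge0$ only, and let $0<\theta<1$. A point $x\ge0$ with*

$$F(x)-F^*\le\theta(F(0)-F^*)$$

*can be found with $O(\tau^{1/4}\log^2(2\tau)\log(2n\tau/\theta))$ Newton systems.*

*Proof.* Let $c^-=\max\{-c,0\}$. If $c^-=0$, then $x=0$ is optimal. Otherwise the optimality condition $\nabla F(x^*)^Tx^*=0$ gives $\|x^*\|\le\|c^-\|/\lambda$. We may therefore impose the bounds $u_i=\|c^-\|/\lambda$. Evaluating $F$ at $c^-/(2\lambda\tau)$ shows that

$$F(0)-F^*\ge\frac{\|c^-\|^2}{4\lambda\tau}.$$

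Apply Theorem 1 with $\varepsilon=\theta\|c^-\|^2/(4\lambda\tau)$. □

**Remark.** By duality, Corollary 1 also covers Hessians with few small eigenvalues. Let $0\prec M\preceq LI$. The dual of $\min_{x\ge0}\frac12x^TMx+c^Tx$ is $\min_{z\ge0}\frac12\|z-c\|_{M^{-1}}^2$. Apply Corollary 1 to it with $\lambda=1/L$, $Q=M^{-1}-\lambda I$ and known bounds $q_i\ge(M^{-1})_{ii}$. The point $x=M^{-1}(z-c)$ then satisfies

$$\|x-x^*\|_M^2\le\theta\|c\|_{M^{-1}}^2.$$

The diagonal matrices $\kappa H^{-1}$ in (12) exceed $\lambda I$. By the Woodbury formula, each system therefore costs one solve with $M$ plus a nonnegative diagonal matrix.

For the Dirichlet Laplacian on a square or cubic grid with $n$ points, $L(M^{-1})_{ii}=O(\log n)$. Obstacle problems with this Hessian, or with any spectrally equivalent one, thus need $\tilde O(n^{1/4})$ systems.

We now return to (P), which need not be strongly convex.

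**Corollary 2.** *Let $f$ be the objective of (P) and $f^*$ its optimal value. Suppose that (P) and (D) have optimal solutions with $\|x^*\|\le R$ and $\|y^*\|\le Y$, where $R,Y>0$ are known. Then one can find $x\ge0$ with*

$$f(x)\le f^*+\varepsilon,\qquad\|Ax-b\|\le2\varepsilon/Y,$$

*using*

$$\tilde O\left(1+\Big(\frac{R^2\operatorname{tr}Q}\varepsilon\Big)^{1/4}+\Big(\frac{RY\|A\|_F}\varepsilon\Big)^{1/2}\right)$$

*Newton systems for the matrix $\hat Q=Q+(2Y^2/\varepsilon)A^TA$.*

*Proof.* Put $\lambda=\varepsilon/R^2$ and $q_i=\hat Q_{ii}+\lambda/n$, so that

$$\tau=1+\frac{R^2\operatorname{tr}Q}\varepsilon+\frac{2R^2Y^2\|A\|_F^2}{\varepsilon^2}.$$

Use Theorem 1 to minimize

$$f(x)+\frac{Y^2}\varepsilon\|Ax-b\|^2+\frac\lambda2\|x\|^2$$

over $[0,R]^n$ to accuracy $\varepsilon/2$. Let $\delta=Y\|Ax-b\|/\varepsilon$. Comparison with $x^*$ gives $f(x)+\varepsilon\delta^2\le f^*+\varepsilon$. The optimality conditions give

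$$f(x)\ge f^*+y^{*T}(Ax-b)\ge f^*-\varepsilon\delta.$$

Hence $\delta^2-\delta\le1$, so $\delta\le2$. □

**Corollary 3.** *Let $\|a_i\|\le1$ for all $i$, and let $\alpha,\varepsilon>0$ with $\alpha\varepsilon\le1$. The function*

$$h(y)=\frac1n\sum_{i=1}^n\max\{0,b_i-a_i^Ty\}+\frac\alpha2\|y\|^2$$

*can be minimized to accuracy $\varepsilon$ with $O\big((\alpha\varepsilon)^{-1/4}\log^3\frac2{\alpha\varepsilon}\big)$ Newton systems for the Gram matrix of the $a_i$.*

*Proof.* Take $Q_{ij}=a_i^Ta_j/\alpha$, $c=-b$, $u=e/n$, $q_i=1/\alpha$ and $\lambda=n\varepsilon$. Then $\tau=1/(\alpha\varepsilon)$. Run the algorithm with accuracy $\varepsilon/2$ and put $y=\alpha^{-1}\sum_iw_ia_i$.

On the box we have $\frac\lambda2\|x'\|^2\le\varepsilon/2$. The minimum of $\mathcal L$ over the box is therefore at most $-h(y)+\varepsilon/2$. By Lemma 3 it is at least $F(x)-\varepsilon/2$. Hence $h(y)\le-F(x)+\varepsilon$. On the other hand, every $y'$ satisfies

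$$h(y')\ge\sum_ix_i(b_i-a_i^Ty')+\frac\alpha2\|y'\|^2\ge b^Tx-\tfrac12x^TQx\ge-F(x).\qquad\square$$

With $\alpha=\varepsilon/R^2$ and $\varepsilon\le R$, the resulting hinge loss exceeds that of any $y'$ with $\|y'\|\le R$ by at most $\frac32\varepsilon$. The cost is $\tilde O(\sqrt{R/\varepsilon})$ systems, independently of the number and dimension of the data points.

## 7. A lower bound

We consider deterministic methods for (B) with the constraints $x\ge0$ only. A method is given $n,c,\lambda$ and the bounds $q_i$. It adaptively requests $T$ vectors of the form $(Q+D)^{-1}r$ or $Qr$, and then outputs a point $\hat x\ge0$. It has no other access to $Q$, and its computations are otherwise unrestricted.

**Theorem 2.** *Let $T\ge0$ be an integer and $\ell=T+2$. Suppose that $10^6\ell^4\le\tau\le n$, and let $q_i=\lambda\tau/n$. For every such method there is an instance with $Q\succeq0$ and $Q_{ii}\le q_i$ on which*

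$$F(\hat x)-F^*\ge\frac{F(0)-F^*}{25\ell}.$$

*This instance also satisfies $\operatorname{tr}Q\le1600\,\ell^3\lambda$.*

*Proof.* By scaling the objective we may assume $\lambda=1/(100\ell^2)$. Put

$$k=\Big\lfloor\frac n{200\ell^2}\Big\rfloor\ge\frac n{400\ell^2},\qquad\delta=\sqrt{\frac{24\ell}n}\le\frac1{200\ell^{3/2}},\qquad m(x)=\frac{e^Tx}{\sqrt k}.$$

Fix a set $S_0$ of $k$ indices and let $f_0=e_{S_0}/\sqrt k$. Up to an additive constant, the objective will be

$$F(x)=\frac12(1-f_0^Tx)^2+\frac12\sum_{t=1}^{\ell-1}(a_t^Tx)^2+\frac\lambda2\|x\|^2+\lambda m(x).\tag{14}$$

Its linear term is fixed in advance. The vectors $a_t$ are chosen in response to the requests. Write

$$Q_t=f_0f_0^T+\sum_{j\le t}a_ja_j^T,\qquad Q=Q_{\ell-1}.$$

We treat the output as one more request, number $\ell-1$, for the product $Q\hat x$.

*Construction.* We maintain a subspace $V_t$ and a vector $f_t$ with

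$$\dim V_t\le3t,\qquad\|P_{V_t}f_t\|\le\delta,\tag{15}$$

starting from $V_0=\{0\}$.

At request $t$, put $K=(Q_{t-1}+D)^{-1}$ for a solve and $K=I$ for a product. Let

$$\Pi=I-P_{V_{t-1}},\qquad V'=V_{t-1}+\operatorname{span}\{Kr,\ K\Pi f_{t-1}\}.$$

Let $I_t$ consist of the indices that belong to none of the sets chosen so far. Then $|I_t|\ge n-2\ell k\ge n/2$. Lemma 4 gives disjoint $k$-subsets $S_t,S_t'$ of $I_t$ with

$$\|P_{V'}\psi_{S_t}\|+\|P_{V'}\psi_{S_t'}\|\le\delta.\tag{16}$$

Put

$$g_t=\psi_{S_t}-\psi_{S_t'}=\frac{e_{S_t}-e_{S_t'}}{\sqrt k},\qquad h_t=(I-P_{V'})K\Pi g_t.$$

Exchanging the two sets only changes the signs of $g_t$ and $h_t$. We may therefore assume $|h_t^T\psi_{S_t}|\le|h_t^T\psi_{S_t'}|$. Then there is $\alpha_t\in[-1,1]$ for which

$$f_t:=\psi_{S_t}+\alpha_t\psi_{S_t'}$$

is orthogonal to $h_t$. Define

$$a_t=\Pi(f_{t-1}-g_t),\qquad V_t=V'+\operatorname{span}\{h_t\}.$$

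Since $P_{V_t}f_t=P_{V'}f_t$, condition (15) follows from (16).

We answer the request using $Q_t$. For a solve, the Sherman–Morrison formula places the answer in $\operatorname{span}\{Kr,Ka_t\}\subseteq V_t$. For a product, $r\in V_t$. Every later $a_j$ is orthogonal to $V_t$, so all answers are also correct for the final matrix $Q$.

By (15) and (16),

$$a_t=f_{t-1}-g_t+\xi_t,\qquad\|\xi_t\|\le2\delta.\tag{17}$$

For $t\ge1$ we also have

$$f_t=\frac{e_{S_t}+\alpha_te_{S_t'}}{\sqrt k}-\pi_te_{I_t},\qquad0\le\pi_t\le\frac{4\sqrt k}n\le\frac1{50\ell^2\sqrt k}.\tag{18}$$

*The diagonal and the trace.* The number $\sqrt{Q_{ii}}$ is the norm of the $i$th column of the matrix with rows $f_0,a_1,\dots,a_{\ell-1}$. The chosen sets are disjoint. Their indicators thus contribute at most two entries to this column, each of modulus at most $k^{-1/2}$. By (17) and (18),

$$\sqrt{Q_{ii}}\le\sqrt{\frac2k}+\frac{4\sqrt{\ell k}}n+2\delta\sqrt\ell\le\frac{29\ell+1+10\ell}{\sqrt n}\le\frac{40\ell}{\sqrt n}.$$

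Hence $Q_{ii}\le1.6\cdot10^5\ell^4\lambda/n\le q_i$. Moreover, $\|a_t\|\le\|f_{t-1}\|+\|g_t\|\le4$, so $\operatorname{tr}Q\le16\ell=1600\,\ell^3\lambda$.

*The optimal value is small.* Let

$$x^\dagger=\sum_{t=0}^{\ell-1}\frac{e_{S_t}}{\sqrt k}.$$

Then $\|x^\dagger\|^2=m(x^\dagger)=\ell$ and $f_0^Tx^\dagger=g_t^Tx^\dagger=1$. By (18), $|f_t^Tx^\dagger-1|\le1/(50\ell)$. It follows from (17) that

$$|a_t^Tx^\dagger|\le\frac1{50\ell}+2\delta\sqrt\ell\le\frac{0.03}\ell.$$

Therefore

$$F^*\le F(x^\dagger)\le\frac{0.00045}\ell+\frac32\lambda\ell\le\frac1{50\ell}.$$

*The output has a larger value.* Suppose that $F(\hat x)\le1/(25\ell)$. All terms in (14) are nonnegative, so $\|\hat x\|^2\le8\ell$ and $m(\hat x)\le4\ell$. Consider the telescoping identity

$$1=(1-f_0^T\hat x)+\sum_{t=1}^{\ell-1}(a_t-\xi_t)^T\hat x+\sum_{t=1}^{\ell-2}(g_t-f_t)^T\hat x+g_{\ell-1}^T\hat x.$$

Its terms are bounded as follows.

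- By the Cauchy–Schwarz inequality, $|1-f_0^T\hat x|+\sum_t|a_t^T\hat x|\le\sqrt{2\ell F(\hat x)}$.
- Since $\hat x\ge0$ and $\alpha_t\ge-1$, equation (18) gives $(g_t-f_t)^T\hat x\le m(\hat x)/(50\ell^2)$.
- At the last request $\hat x\in V'$, so (16) gives $|g_{\ell-1}^T\hat x|\le\delta\|\hat x\|$.

Together with (17), these bounds yield

$$1\le\sqrt{0.08}+2\ell\delta\sqrt{8\ell}+0.08<0.4,$$

a contradiction. Hence $F(\hat x)-F^*\ge1/(50\ell)$. Since $F(0)-F^*\le\frac12$, the theorem follows. □

Taking $\tau=n$ in Corollary 1 and Theorem 2 gives matching bounds in terms of the dimension.

**Corollary 4.** *Consider QPs over $x\ge0$ whose Hessian $M$ satisfies $M\succeq\lambda I$ and $M_{ii}\le2\lambda$, with $\lambda$ known. In the deterministic model above, the worst-case number of Newton systems needed to reduce $F(0)-F^*$ by a factor $n$ is $\Omega(n^{1/4})$ and $O(n^{1/4}\log^3n)$.*

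The last assertion of Theorem 2 shows that information about the individual diagonal entries is essential. In high dimension, a deterministic method that knows only an upper bound $\bar\tau$ on $\operatorname{tr}Q/\lambda$ needs $\Omega(\bar\tau^{1/3})$ systems. Given the diagonal, our method needs $\tilde O(\bar\tau^{1/4})$.

## 8. Conclusion

Letting the Wolfe dual variable lag behind the primal one turns the non-orthogonality of the QP directions into an energy balance. This gives an IPM with $\tilde O(\tau^{1/4})$ Newton systems for strongly convex, bound-constrained QP. For $\tau\le n$, the exponent is optimal in the deterministic model of Section 7.

The results have two limits. The lower bound does not cover randomized methods or methods that read the exact diagonal of $Q$. Equality constraints are handled by a penalty, so the worst-case $\sqrt n$ bound for solving an arbitrary instance of (P) to high accuracy is not improved. A natural next question is whether weights of Lee–Sidford type give $\tilde O(\sqrt m+\tau^{1/4})$ systems when $m$ equality constraints are imposed exactly.
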